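# Minimax drift estimation for stochastic differential equations driven by stable Lévy motions and observed at random times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of the drift of a scalar stochastic differential equation driven by a two-sided strictly α-stable Lévy motion of known law. The dispersion function is unknown. The process is stationary and geometrically mixing, with a positive density, and is observed at $n$ Poisson times of fixed intensity. The drift has Hölder smoothness $s\ge2$, with $s>1/\alpha-1$, and the dispersion has smoothness $s+\alpha-1$. For periodic coefficients we determine the minimax rate for every $\alpha\in(0,2)$. The upper bounds also hold for stationary solutions on the line. The rate changes form at $\alpha=1$ and at $\alpha=2/3$, and for $\alpha<2/3$ and large $s$ it is faster than $n^{-1/2}$. For every $\alpha<2$ it is faster, by a power of $n$, than any rate attainable from equidistant observations with a fixed step. No such gain occurs for diffusions. For $\alpha\ge1$ we also obtain the minimax rate for the dispersion.

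## 1. Introduction

Let $X$ solve the stochastic differential equation

$$dX_t=b(X_t)\,dt+\sigma(X_{t-})\,dZ_t,\tag{1.1}$$

in which the drift $b$ and the dispersion $\sigma>0$ are unknown functions. The driving Lévy process satisfies $Ee^{\mathrm i\xi Z_t}=e^{-t\Psi(\xi)}$, where

$$\Psi(\xi)=|\xi|^\alpha\big(1-\mathrm i\beta\tan(\pi\alpha/2)\,\mathrm{sgn}\,\xi\big).$$

The parameters $\alpha\in(0,2)$ and $\beta\in(-1,1)$ are known, and for $\alpha=1$ we take $\Psi(\xi)=|\xi|$. We observe times $0=T_0<\dots<T_n$ and values $Y_i=X_{T_i}$. The gaps $\Delta_i=T_{i+1}-T_i$ are i.i.d. and independent of $X$, and their law does not depend on $n$. Poisson sampling is the main example. Our aim is to find how accurately $b$ can be estimated at a point.

Long and Qian [8] studied (1.1) on a regular grid of step $\Delta\to0$. For $\alpha>1$ they showed that the Nadaraya–Watson estimator with bandwidth $h$ has a stable limit at the rate $(n\Delta h)^{1/\alpha-1}$. For $\alpha\le1$ they proved an inconsistency theorem. They set aside both data of fixed frequency and the estimation of $\sigma$. Local linear estimators were treated in [7]. Mies and Steland [10] obtained the rate $(n\Delta h)^{-1/2}$ for $\alpha>1$ by bounding the increments. For parametric drifts, the rate $n^{-1/2}\Delta^{1/\alpha-1}$ is attained in [2, 6, 9]. All these results require $\Delta\to0$.

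For Brownian noise the fixed-frequency problem is well understood. Gobet, Hoffmann and Reiß [4] found the minimax $L^2$ rate $n^{-s/(2s+5)}$ for a reflected diffusion whose drift and dispersion have smoothness $s$ and $s+1$. Chorowski and Trabs [1] showed that random sampling, including Poisson sampling, leaves this rate unchanged.

We show that stable noise behaves differently. Suppose that $b$ and $\sigma$ are periodic with smoothness $s$ and $s+\alpha-1$, where $s\ge2$ and $s>1/\alpha-1$. Under the ergodicity and sampling conditions of Section 2, the minimax rate for the drift at a point is as follows.

| Index | Minimax rate |
|---|---|
| $1\le\alpha<2$ | $n^{-s/(2s+3\alpha-1)}$ |
| $2/3<\alpha\le1$ | $n^{-s/(2s+4-2/\alpha)}$ |
| $\alpha=2/3$ | $(n\log n)^{-s/(2s+1)}$ |
| $0<\alpha<2/3$ | $n^{-s/(1+s\alpha/(1-\alpha))}$ |

One balance explains all four rates. Over a gap of length $t$, a change $\varepsilon$ in the drift has signal-to-noise ratio $\varepsilon t^{1-1/\alpha}$. The process typically stays in a window of width $h$ for a time $\tau=\min(h,h^\alpha)$. Put

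$$J(\varepsilon)=\int_0^\tau\min\{1,\varepsilon^2t^{2-2/\alpha}\}\,dt.\tag{1.2}$$

The rate is $h^s$, where $nhJ(h^s)\asymp1$. Thus the rate is set by the rare gaps that are shorter than $\tau$. When $\alpha<2/3$, a bounded number of them suffices. The rate then has the form known from regression with irregular errors [5].

For the upper bound with $\alpha\ge2/3$ we use a linear estimating equation that has no discretization bias. It is a version, localized in time and space, of the generator-based moment conditions of Duffie and Glynn [3].

The lower bound is harder, because almost all gaps are long and their transition laws also depend on $b$. As in [4], we perturb both coefficients while keeping the invariant law fixed. The main new step is a bound on the Hellinger distance between the two transition laws, from very short to long time lags, for a perturbation of the leading nonlocal term.

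Section 2 states the results, Section 3 defines the estimators, and Section 4 contains the proofs. The letters $C$ and $c$ denote positive constants that may change from line to line. All constants and $O_P$ statements are uniform over the model class.

## 2. Minimax rates at random sampling times

We estimate the coefficients at the point $0$ and write $a=\sigma^\alpha$. For $u>1$ and $m=\lceil u\rceil-1$, let

$$\|F\|_{(u)}=|F(0)|+\sum_{j=1}^m\|F^{(j)}\|_\infty+\sup_{x\ne y}\frac{|F^{(m)}(x)-F^{(m)}(y)|}{|x-y|^{u-m}}.$$

Fix $s\ge2$ with $s>1/\alpha-1$. The second condition is automatic when $\alpha>1/3$. Put $r=s+\alpha-1$ and fix $B\ge7$. We use the following assumptions.

**(A.1)** $\|b\|_{(s)}\le B$ and $\|a\|_{(r)}\le B$.

**(A.2)** $1/B\le a\le B$.

**(A.3)** Either (i) $X$ is stationary, or (ii) $b$ and $\sigma$ are $2\pi$-periodic and $X$ modulo $2\pi$ is stationary. The stationary process has strong mixing coefficients at most $Be^{-t/B}$.

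**(A.4)** Its marginal law has a density $f$ with $1/B\le f\le B$ on $[-1/B,1/B]$.

**(A.5)** The gaps have a known density $g$, with $g(t)\le Be^{-t/B}$ for all $t>0$ and $g\ge1/B$ on $(0,1/B)$.

Let $\mathcal C_{\rm line}$ and $\mathcal C_{\rm per}$ be the classes of models satisfying (A.1)–(A.4) in cases (i) and (ii), respectively. In both cases the real values $Y_i$ are observed. The coefficients are Lipschitz, so (1.1) has a unique strong solution.

For $\alpha<1$ put $q=\alpha/(1-\alpha)$, so that $sq>1$. Define

$$d=\begin{cases}2s+3\alpha-1,&1\le\alpha<2,\\ 2s+4-2/\alpha,&2/3\le\alpha<1,\\ 1+sq,&0<\alpha<2/3.\end{cases}$$

Let $h_n=n^{-1/d}$ if $\alpha\ne2/3$, and $h_n=(n\log n)^{-1/d}$ if $\alpha=2/3$.

**Theorem 2.1.** *Assume (A.5), and let $\mathcal C$ be $\mathcal C_{\rm line}$ or $\mathcal C_{\rm per}$. The estimator $\hat b_n$ of Section 3 satisfies*

$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal C}P\big(|\hat b_n-b(0)|>Ah_n^s\big)=0.$$

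*If $\alpha\ge1$, the same holds for $\hat\sigma_n-\sigma(0)$ with $h_n^r=n^{-r/(2r+\alpha+1)}$ in place of $h_n^s$.*

**Theorem 2.2.** *Assume (A.5). There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat b}\ \sup_{\mathcal C_{\rm per}}P\big(|\hat b-b(0)|>ch_n^s\big)\ge\tfrac14,\tag{2.1}$$

*where the infimum is over all estimators. If $\alpha\ge1$, the same holds for $\sigma(0)$ with $h_n^r$ in place of $h_n^s$.*

The same proof gives a comparison with regular sampling. Put $d^*=2s+2\alpha+1$ if $\alpha\ge1$, and $d^*=\min\{2s+2\alpha+1,\ 4s+1-2/\alpha\}$ if $\alpha<1$.

**Theorem 2.3.** *If $T_i=i$ for all $i$, then (2.1) holds with $n^{-s/d^*}$ in place of $h_n^s$. Moreover, $d^*>d$ for every $\alpha\in(0,2)$.*

**Remark 2.4.** (1) For $\alpha\ge1$ we have $d^*-d=2-\alpha$. Both exponents tend to the diffusion value $2s+5$ as $\alpha\uparrow2$.

(2) If $\alpha<2/3$ and $s>(1-\alpha)/(2-3\alpha)$, then $h_n^s=o(n^{-1/2})$.

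(3) The lower bounds are proved only on $\mathcal C_{\rm per}$, and we do not claim that $d^*$ is sharp. The estimators are not adaptive in $s$ or $\alpha$. The smoothness required of $\sigma$ is the analogue of that in [1, 4], and is stronger than the Lipschitz condition in [8].

**Example 2.5.** Let $s=2$. For $\alpha=3/2$, $1$ and $1/2$, the minimax rates under Poisson sampling are $n^{-4/15}$, $n^{-1/3}$ and $n^{-2/3}$. Under regular sampling, no estimator improves on $n^{-1/4}$, $n^{-2/7}$ and $n^{-2/5}$, respectively.

## 3. Construction of the estimators

Write $h=h_n$, $K=\lceil s\rceil$ and $n'=\lfloor n/2\rfloor$. In the periodic case, shift each pair $(Y_i,Y_{i+1})$ by the multiple of $2\pi$ that places $Y_i$ in $[-\pi,\pi)$.

### 3.1. Interpolation through the shortest gaps

Let $\alpha<1$. Let $\mathcal P$ be the set of polynomials of degree less than $K$ with coefficients in $[-B,B]$. Denote by $\Phi^F_t$ the flow of $\dot x=F(x)$. For this purpose polynomials are continued by constants outside $[-1,1]$.

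For $1\le j\le K$ put $I_j=[(2j-1)h/(2K),\,jh/K]$. Among the indices $i<n'$ with $Y_i\in I_j$, let $i_j$ be the one with the shortest gap. Let $\tilde b$ be a measurable minimizer over $P\in\mathcal P$ of

$$\max_{1\le j\le K}\ \Delta_{i_j}^{-1}\big|Y_{i_j+1}-\Phi^P_{\Delta_{i_j}}(Y_{i_j})\big|.\tag{3.1}$$

Set $\tilde b=0$ if some $I_j$ contains no such observation, and also when $\alpha\ge1$. For $\alpha<2/3$ the estimator is $\hat b_n=\tilde b(0)$.

### 3.2. An exact estimating equation

Let $\alpha\ge2/3$ and let $L$ be the generator of $Z$. Take a smooth probability density $\chi$ supported in $[1,1+c_1]$, where $c_1<1$ is a small constant. Both

$$\psi(v)=\int e^{\mathrm i\xi v}\chi(\xi)\,d\xi\qquad\text{and}\qquad L\psi(v)=-\int e^{\mathrm i\xi v}\Psi(\xi)\chi(\xi)\,d\xi$$

are Schwartz functions. Given a time scale $\delta$, put

$$\rho=\delta^{1/\alpha},\qquad u_i=\Delta_i/\delta,\qquad V_i=\big(Y_{i+1}-Y_i-\Delta_i\tilde b(Y_i)\big)/\rho.$$

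For real functions $P$ and $R$, define

$$W_i(P,R)=\frac{1_{\{|Y_i|\le h\}}}{g(\Delta_i)}\Big[\chi'(u_i)\psi(V_i)+\chi(u_i)\Big\{\frac\delta\rho\big(P(Y_{i+1})-\tilde b(Y_i)\big)\psi'(V_i)+R(Y_{i+1})L\psi(V_i)\Big\}\Big].$$

Let $U(v)=(1,v,\dots,v^K)^\top$. Let $\hat P_\delta,\hat R_\delta$ be the real polynomials of degree at most $K$ that solve

$$\sum_{i=n'}^{n-1}U(Y_i/h)\,W_i(P,R)=0.\tag{3.2}$$

The real and imaginary parts form a square linear system. If it is singular, take both polynomials to be zero.

- For $\alpha>2/3$, use $\delta=c_0\min(h,h^\alpha)$ with a small constant $c_0$. Set $\hat b_n=\hat P_\delta(0)$ and $\hat\sigma_n=|\hat R_\delta(0)|^{1/\alpha}$.
- For $\alpha=2/3$, let $\hat b_n$ be the average of $\hat P_\delta(0)$ over all $\delta=2^{-j}$ with $n^{1/5}\le nh\delta\le n^{2/5}$.

The constants $c_1$ and $c_0$ depend only on $\alpha,\beta,s,B$. They are chosen in Section 4.2.

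## 4. Proofs

### 4.1. Preliminary lemmas

By strict stability, $X$ has generator $b\,\partial+aL$. Since $|\beta|<1$, the density $p_t$ of $Z_t$ satisfies

$$p_t(z)\asymp t\,(t^{1/\alpha}+|z|)^{-1-\alpha},\qquad|p_t^{(j)}(z)|\le C_j(t^{1/\alpha}+|z|)^{-j}p_t(z).\tag{4.1}$$

These standard bounds follow from scaling, positivity and the tail expansions in [11, Chapter 2]. For a bounded predictable $\phi$ and $y,w>0$,

$$P\Big(\sup_{u\le t}\Big|\int_0^u\phi\,dZ\Big|>y\Big)\le Cwy^{-\alpha}+2P\Big(\int_0^t|\phi_u|^\alpha du>w\Big).\tag{4.2}$$

This is Lemma 4.2 of [8], applied to the positive and negative parts of $\phi$.

**Lemma 4.1.** *Let $F$ be bounded and vanish outside $[-1,1]$. For a sum over $m\ge n/3$ consecutive indices, $(mh)^{-1}\sum F(Y_i/h)$ has mean $\int F(v)f(hv)\,dv$ and variance at most $C\log n/(nh)$.*

*Proof.* Condition on the sampling times. The means do not depend on them. The covariance of terms $i$ and $i+j$ is at most $Ch$ by (A.4). By (A.3) it is also at most $CEe^{-(T_{i+j}-T_i)/B}\le Ce^{-cj}$. Summing the smaller bound proves the claim. ∎

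**Lemma 4.2.** *If $\alpha<1$, then $\sup_{|y|\le h}|\tilde b(y)-b(y)|=O_P\big(h^s+(nh)^{-1/q}\big)$.*

*Proof.* Fix $A>1$ and count the indices $i<n'$ with $Y_i\in I_j$ and $\Delta_i\le A/(nh)$. By Lemma 4.1 and (A.5), the compensator of this count is at least $cA$ with probability tending to one. Its martingale part has variance at most $CA$. Hence all selected gaps are at most $A/(nh)$ with probability at least $1-C/A-o(1)$. Since $d>2$, they are $o_P(h)$.

Put $\zeta_i=Y_{i+1}-\Phi^b_{\Delta_i}(Y_i)$. Gronwall's inequality and (4.2) give

$$E\,\#\{i:\ |Y_i|\le h,\ \Delta_i\le A/(nh),\ |\zeta_i|>A'\Delta_i^{1/\alpha}\}\le CA\,(A')^{-\alpha}.$$

Thus $\zeta_{i_j}/\Delta_{i_j}=O_P((nh)^{-1/q})$.

Let $P^*\in\mathcal P$ be the Taylor polynomial of $b$ at $0$. For $|y|\le h$ and $t\le ch$, the flows under consideration stay in $[-2h,2h]$, and $|\Phi^b_t(y)-\Phi_t^{P^*}(y)|\le Cth^s$. So the criterion (3.1) is $O_P(h^s+(nh)^{-1/q})$ at $P^*$, and therefore also at $\tilde b$.

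Let $D=\tilde b-P^*$ and $\|D\|=\sup_{[-2h,2h]}|D|$. Since $|D'|\le C\|D\|/h$ on this interval, Gronwall's inequality gives

$$t^{-1}\big(\Phi^{\tilde b}_t(y)-\Phi^{P^*}_t(y)\big)=D(y)+O(t\|D\|/h).$$

The $K$ points $Y_{i_j}$ are at least $ch$ apart, so $\|D\|\le C\max_j|D(Y_{i_j})|$. The error term is $o_P(1)\|D\|$ and can be absorbed. ∎

### 4.2. Proof of Theorem 2.1

If $\alpha<2/3$, then $(nh)^{-1/q}=h^s$ and Lemma 4.2 applies. Let $\alpha\ge2/3$ and put $N=(n-n')h\delta$. At every scale used in Section 3.2,

$$N\ge n^c,\qquad\frac{\delta+\rho}h\le2\sqrt{c_0},\qquad\frac\delta\rho h^s\le CN^{-1/2},\qquad\frac\rho\delta h^r\le Ch^s.\tag{4.3}$$

For $\alpha<1$, the last inequality uses $\alpha+1/\alpha\ge2$.

Put $\kappa_i=(\delta/\rho)(b-\tilde b)(Y_i)$. Let $\kappa=b(0)$ if $\alpha=1$, and $\kappa=0$ otherwise. There is an event $E_n$, determined by the first half of the sample and with $P(E_n)\to1$, on which $|\kappa_i-\kappa|\le n^{-c}$ whenever $|Y_i|\le h$. For $\alpha\ge1$ this is immediate. For $\alpha<1$, Lemma 4.2 gives the bound $O_P(N^{-1/2}+N^{-1/q})$, simultaneously for all scales.

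We work on $E_n$. "With high probability" will mean outside a further event of probability $O(n^{-c})$. Sums run over $n'\le i<n$, and conditional expectations are taken given the past at time $T_i$.

Let $\mathbb I_i=1\{|Y_i|\le h,\ \Delta_i\le2\delta\}$. Then $E\mathbb I_i\le Ch\delta$. By Lemma 4.1 and a martingale variance bound, $\sum\mathbb I_i\le CN$ with high probability. When $\mathbb I_i=1$,

$$|Y_{i+1}-Y_i|\le C\delta+\rho|V_i|,\qquad|Y_{i+1}|\le Ch(1+|V_i|).\tag{4.4}$$

Let $P^*$ and $R^*$ be the Taylor polynomials of $b$ and $a$ at $0$. Write

$$\frac\delta\rho(P-P^*)(y)=\vartheta_1^\top U(y/h),\qquad(R-R^*)(y)=\vartheta_2^\top U(y/h).$$

Equation (3.2) becomes $A_1\vartheta_1+A_2\vartheta_2=-S$. Here $S=N^{-1}\sum U(Y_i/h)W_i(P^*,R^*)$ and

$$A_j=\frac1N\sum\frac{1_{\{|Y_i|\le h\}}\,\chi(u_i)}{g(\Delta_i)}\,\psi_j(V_i)\,U(Y_i/h)U(Y_{i+1}/h)^\top,\qquad\psi_1=\psi',\quad\psi_2=L\psi.$$

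**Claim 1.** *The sum $M_\delta=N^{-1}\sum U(Y_i/h)W_i(b,a)$ consists of martingale differences, and $E[|M_\delta|^2;E_n]\le C/N$. With high probability, $|S-M_\delta|\le C(\delta h^s/\rho+h^r)$.*

*Proof of Claim 1.* Start $X$ at $Y_i$ and apply Itô's formula to

$$G(t,y)=\delta\,\chi(t/\delta)\,\psi\big((y-Y_i-t\tilde b(Y_i))/\rho\big).$$

Since $G$ vanishes at $t=0$ and for $t\ge2\delta$,

$$\int_0^\infty E\big[(\partial_t+b\,\partial_y+aL)G(t,X_t)\big]\,dt=0.$$

The expression inside this expectation is the bracket in $W_i(b,a)$ when $\Delta_i=t$. The factor $1/g$ cancels the density of $\Delta_i$. So $W_i(b,a)$ has conditional mean exactly zero.

By (4.4), the inequality $\delta^2\le\rho$ and the decay of $\psi_1,\psi_2$, we have $|W_i(b,a)|\le C\mathbb I_i$. This gives the variance bound. The last assertion follows in the same way from $|b-P^*|(y)\le C|y|^s$ and $|a-R^*|(y)\le C|y|^r$. ∎

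Put $\Sigma=\int_{-1}^1U(v)U(v)^\top f(hv)\,dv$, and let

$$(\gamma_1,\gamma_2)=\iint\big(\mathrm i\xi,\,-\Psi(\xi)\big)\,e^{u(\mathrm i\xi\kappa-a(0)\Psi(\xi))}\chi(u)\chi(\xi)\,du\,d\xi.$$

**Claim 2.** *With high probability, $\|A_j-\gamma_j\Sigma\|\le C(\delta+\rho)/h+O(n^{-c})$, where $C$ does not depend on $c_0$.*

*Proof of Claim 2.* By (4.4), replacing $U(Y_{i+1}/h)$ by $U(Y_i/h)$ changes each summand by at most $C\mathbb I_i(\delta+\rho)/h$. Replacing the resulting summands by their conditional expectations changes $A_j$ by $O(N^{-1/2})$ in $L^2$.

To compute these expectations, start $X$ at $Y_i$ and let $\Delta_i=u\delta$ with $u\le2$. Then

$$V_i=u\kappa_i+\frac{\sigma(0)Z_{u\delta}}\rho+\frac1\rho\int_0^{u\delta}\big(b(X_t)-b(Y_i)\big)dt+\frac1\rho\int_0^{u\delta}\big(\sigma(X_{t-})-\sigma(0)\big)dZ_t.$$

By (4.2) and Gronwall's inequality, with probability $1-O(h^{\alpha/2})$,

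$$\sup_{t\le2\delta}|X_t-Y_i|\le C(\delta+\rho h^{-1/2})\le C\sqrt h.$$

On this event the third term of $V_i$ is $O(\delta^{2-1/\alpha}+\sqrt h)$. By (4.2), the fourth term exceeds $h^{1/4}$ in absolute value with probability $O(h^{\alpha/4})$. Hence

$$E\psi_j(V_i)=E\psi_j\big(u\kappa+\sigma(0)Z_u\big)+O(n^{-c}).$$

Integrate in $u$ and apply Lemma 4.1. ∎

As $c_1\to0$, the pair $(\gamma_1,\gamma_2)$ tends to $e^{\mathrm i\kappa-a(0)\Psi(1)}(\mathrm i,-\Psi(1))$, uniformly over the class. These two numbers are linearly independent over $\mathbb R$, because $\operatorname{Re}\Psi(1)=1$. Also, $\Sigma$ is uniformly positive definite by (A.4). Fix $c_1$ so that the real-linear map

$$\mathbf A_0:(\vartheta_1,\vartheta_2)\mapsto\Sigma(\gamma_1\vartheta_1+\gamma_2\vartheta_2)$$

has a uniformly bounded inverse. Then fix $c_0$ so small that, by Claim 2, the same holds with high probability for the map defined by $(A_1,A_2)$. Claim 1 and (4.3) now give

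$$\hat P_\delta(0)-b(0)=O_P\Big(\frac\rho\delta N^{-1/2}+h^s\Big),\qquad\hat R_\delta(0)-a(0)=O_P(N^{-1/2}+h^r).$$

For $\alpha>2/3$ we have $(\rho/\delta)N^{-1/2}\asymp h^s$. For $\alpha\ge1$ we also have $N^{-1/2}\asymp h^r$. This proves the theorem for $\alpha\ne2/3$.

For $\alpha=2/3$, the number of scales is of order $\log n$, and $(\delta+\rho)/h\le n^{-c}$ at each of them. With high probability, simultaneously for all scales,

$$\hat P_\delta(0)-b(0)=-\frac\rho\delta\big(\mathbf A_0^{-1}M_\delta\big)_1+O\Big(h^s+n^{-c}\frac\rho\delta|M_\delta|\Big),$$

where the subscript denotes the first coordinate. Each $(\rho/\delta)M_\delta$ has second moment $O(1/(nh))$. Different scales use disjoint ranges of gaps, so these martingales are orthogonal. The average therefore has error $O_P((nh\log n)^{-1/2}+h^s)=O_P(h^s)$. ∎

### 4.3. Two models and their transition laws

In this subsection $h$ is any sufficiently small number, $\tau=\min(h,h^\alpha)$ and $0<\varepsilon\le h^s$. We write $\hat F(\xi)=\int e^{\mathrm i\xi z}F(z)\,dz$.

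Let $\omega\ge0$ be even, smooth, not identically zero and supported in $\{1\le|\xi|\le2\}$. Put $c_k=-\mathrm ik/\Psi(-k)$ for real $k\ne0$. Model 0 has $b=a=1$. Model 1 has the real coefficients

$$b_1(y)=1+\varepsilon h\sum_{k\in\mathbb Z}\omega(hk)e^{\mathrm iky},\qquad a_1(y)=1+\varepsilon h\sum_{k\in\mathbb Z}\omega(hk)c_ke^{\mathrm iky}.$$

Since $c_k=h^{\alpha-1}c_{hk}$, Poisson summation gives, for all $j,m\ge0$ and $|y|\le4$,

$$|\partial^j(b_1-1)(y)|+h^{1-\alpha}|\partial^j(a_1-1)(y)|\le C_{j,m}\,\varepsilon h^{-j}(1+|y|/h)^{-m}.\tag{4.5}$$

In model 1, Itô's formula shows that $y_t(\xi)=Ee^{\mathrm i\xi X_t}$ solves $\partial_ty=\mathcal Ty$, where

$$\mathcal Ty(\xi)=(\mathrm i\xi-\Psi(\xi))y(\xi)+\varepsilon h\sum_k\omega(hk)m_k(\xi)y(\xi+k),\qquad m_k(\xi)=\mathrm i\xi-c_k\Psi(\xi).$$

The coefficient $c_k$ was chosen so that $m_k(-k)=0$. Put

$$\ell_t=\min(h,t^{1/\alpha}),\qquad\mu_t=t^{-1/\alpha}+h^{\alpha-1}t^{-1},\qquad\bar\mu_t=\mu_t+h^{-1},\qquad\theta_t=\varepsilon t\bar\mu_t.$$

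**Lemma 4.3.** *(i) A bounded solution of $\partial_ty=\mathcal Ty$ is determined almost everywhere by its initial value.*

*(ii) In model 1, the uniform law is invariant for $X$ modulo $2\pi$, and the strong mixing coefficients are at most $e^{-t/4}$.*

*(iii) For every $m\ge0$, every initial law and $0<t\le1/h$, we have $\int(1+\ell_t^2\xi^2)^m|y_t(\xi)|^2d\xi\le C_m/\ell_t$.*

*Proof.* Let $w>0$ be a weight with $w(\xi)=O(\xi^{-4})$ and $|w'(\xi)|\le Cw(\xi)\min(h,1/|\xi|)$. We claim that, for bounded $y$ and small $h$,

$$2\operatorname{Re}\int w\,\bar y\,\mathcal Ty\le\int\big(-|\xi|^\alpha+C\varepsilon/h\big)w|y|^2.\tag{4.6}$$

The diagonal term contributes $-2\int|\xi|^\alpha w|y|^2$. For $|k|\le2/h$ we have $w(\xi+k)\asymp w(\xi)$. So the terms containing $c_k\Psi$ contribute at most

$$C\varepsilon h^{\alpha-1}\int(|\xi|^\alpha+h^{-\alpha})w|y|^2.$$

Since $\omega$ is even, a change of variables writes the remaining contribution as

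$$\mathrm i\varepsilon h\sum_k\omega(hk)\int\big[\xi w(\xi)-(\xi+k)w(\xi+k)\big]\bar y(\xi)y(\xi+k)\,d\xi.$$

The bracket is $O(w(\xi)/h)$. As $\varepsilon h^{\alpha-1}\to0$, this proves (4.6). The same proof applies with sums over $\mathbb Z$ in place of integrals.

Part (i) follows from (4.6) and Gronwall's inequality.

For (ii), the identity $m_k(-k)=0$ shows that $1_{\{\xi=0\}}$ is a stationary solution on $\mathbb Z$. Apply (4.6) to $y_t-1_{\{\xi=0\}}$, which vanishes at $0$, with $w=(1+\eta^2\xi^2)^{-2}$, and let $\eta\downarrow0$. The $L^2$ distance from the uniform density contracts by the factor $e^{-t/4}$. This gives invariance. By the Markov property it also gives the mixing bound.

For (iii), use at time $u\in[0,t]$ the weight

$$w_u(\xi)=(1+\ell_t^2\xi^2)^{-1+(m+1)u/t}(1+\eta^2\xi^2)^{-m-2},\qquad0<\eta\le\ell_t.$$

Since $\ell_t^\alpha\le t$, we have $\partial_u\log w_u\le|\xi|^\alpha+C_m/t$. By (4.6) and the bound $t\varepsilon/h\le1$,

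$$\int w_t|y_t|^2\le C_m\int w_0\le C_m/\ell_t.$$

Let $\eta\downarrow0$. ∎

We next introduce a notation for Fourier multipliers. Write $F=O_t(A)$ if $F=\hat\varphi$ and

$$|\varphi^{(j)}|\le C_jA\,\ell_t^{-j}p_t\quad\text{for all }j\ge0,$$

with constants that do not depend on $h$, $t$ or the frequencies $k$. By (4.1), comparable values of $t$ give the same notion. The following rules hold.

**(R1)** $\xi^je^{-t\Psi}=O_t(t^{-j/\alpha})$ and $\Psi e^{-t\Psi}=O_t(1/t)$.

**(R2)** If $F=O_t(A)$, $|\varphi|\le A'p_u$ and $u\le Ct$, then $F\hat\varphi=O_t(AA')$.

**(R3)** If $F=O_t(A)$ and $|l|\le C/h$, then $F(\cdot+l)=O_t(A)$, $\xi F=O_t(A/\ell_t)$ and $\Psi F=O_t(A\ell_t^{-\alpha})$. Consequently, $m_k(\cdot+l)F=O_t(A\bar\mu_t)$ for $1\le h|k|\le2$.

Only multiplication by $\Psi$ needs an argument. We have $\Psi\hat\varphi=-\widehat{L^*\varphi}$, where $L^*$ is the generator of $-Z$. Suppose that $\ell\le t^{1/\alpha}$ and $|\varphi^{(j)}|\le\ell^{-j}p_t$ for $j\le2$. By Taylor's formula, the jumps smaller than $\ell$ and the compensating term contribute at most $C\ell^{-\alpha}p_t$ to $|L^*\varphi|$. Outside $[-\ell,\ell]$ the Lévy density is at most $C\ell^{-\alpha}p_{\ell^\alpha}$, and $p_{t+\ell^\alpha}\le Cp_t$. Hence $|L^*\varphi|\le C\ell^{-\alpha}p_t$. Apply this to each derivative, with $\ell=t^{1/\alpha}$ for (R1) and $\ell=\ell_t$ for (R3).

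The next lemma shows that the first-order effect of the perturbation stops accumulating at time $\tau$.

**Lemma 4.4.** *For $1\le h|k|\le2$ and $t>0$,*

$$F_{k,t}(\xi):=m_k(\xi)\int_0^te^{\mathrm iuk-u\Psi(\xi+k)-(t-u)\Psi(\xi)}\,du=O_t\big((t\wedge\tau)\mu_t\big).$$

*Proof.* We first show that

$$m_k(\xi)e^{-t\Psi(\xi)}=O_t(\mu_t),\qquad m_k(\xi)e^{-t\Psi(\xi+k)}=O_t(\mu_t).\tag{4.7}$$

The first bound is (R1). For $t\le h^\alpha$ the second follows from (R3), since then $\bar\mu_t\le2\mu_t$.

Let $t>h^\alpha$ and put $\zeta=\xi+k$. Take a smooth cutoff $\varsigma$ that equals one near $0$ and is supported in $[-1/2,1/2]$. Define

$$S_1(v)=\frac{m_{hk}(v-hk)\varsigma(v)}v,\qquad S_2(v)=\frac{1-\varsigma(v)}{v^2}.$$

Because $m_{hk}(-hk)=0$, the function $S_1$ is smooth. Both functions and all their derivatives are integrable, uniformly in $hk$. So $S_1(h\zeta)$ and $S_2(h\zeta)$ are transforms of functions bounded by $Cp_{h^\alpha}$. By homogeneity,

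$$m_k(\zeta-k)=\zeta S_1(h\zeta)+m_k(\zeta-k)\,h^2\zeta^2S_2(h\zeta).$$

Multiply by $e^{-t\Psi(\zeta)}$ and use $\bar\mu_t\le3/h$. The rules give $O_t(t^{-1/\alpha}+ht^{-2/\alpha})=O_t(\mu_t)$. This proves (4.7).

Next, the identity $k^2=((\xi+k)-\xi)^2$ and (4.1) show that $e^{-v\Psi(\xi)-v\Psi(\xi+k)}$ is the transform of a function bounded by

$$C\min(1,h^2v^{-2/\alpha})\,p_{2v}.$$

Extract this factor from the integrand of $F_{k,t}$, with $v=\min(u,t-u)/2$. One of the two remaining exponentials has duration at least $t/4$, and we combine it with $m_k$ using (4.7). Since $2/\alpha>1$, integration in $u$ gives

$$F_{k,t}=O_t(\ell_t^\alpha\mu_t).$$

Finally, integration by parts in $u$ gives

$$\mathrm ikF_{k,t}=m_k(\xi)\big[e^{\mathrm itk-t\Psi(\xi+k)}-e^{-t\Psi(\xi)}\big]+\big(\Psi(\xi+k)-\Psi(\xi)\big)F_{k,t}.$$

By (4.7), (R3) and the preceding bound, the right side is $O_t(\mu_t)$. So also $F_{k,t}=O_t(h\mu_t)$. The result follows because $\min(\ell_t^\alpha,h)=t\wedge\tau$. ∎

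Let $\pi_t(x,\cdot)$ be the density of $X_t-x-t$ in model 1 started at $x$. It exists by Lemma 4.3(iii) and the Markov property. In model 0 this density is $p_t$. Define

$$\mathcal H(t)=\frac1{2\pi}\int_{-\pi}^\pi\int_{\mathbb R}\Big(\sqrt{\pi_t(x,z)}-\sqrt{p_t(z)}\Big)^2dz\,dx.$$

**Proposition 4.5.** *Fix $A,c>0$. If $h$ is small, $h^A\le t\le h^{-1/2}$ and $\theta_t\le h^c$, then*

$$\mathcal H(t)\le Ch\big\{\varepsilon^2(t\wedge\tau)^2\mu_t^2+\theta_{t\wedge\tau}^2\theta_t^2\big\}+Ch^A.$$

*Proof.* Iterate the variation of constants formula for $\partial_ty=\mathcal Ty$ a fixed number $M$ of times. This gives

$$\pi_t=p_t+v_1+\dots+v_{M-1}+R_M,$$

where

$$\hat v_j(x,\xi)=(\varepsilon h)^j\sum_{k_1,\dots,k_j}e^{\mathrm i(k_1+\dots+k_j)x}\,G_{\mathbf k}(\xi)\prod_{i=1}^j\omega(hk_i).$$

With $\xi_0=\xi$ and $\xi_i=\xi+k_1+\dots+k_i$, the multiplier is

$$G_{\mathbf k}(\xi)=\prod_{i=1}^jm_{k_i}(\xi_{i-1})\int_{u_0+\dots+u_j=t}\ \prod_{i=0}^je^{\mathrm iu_i(\xi_i-\xi)-u_i\Psi(\xi_i)}\,du.$$

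The remainder $\hat R_M$ has the same form with $j=M$, except that $e^{-u_M\Psi(\xi_M)}$ is replaced by a factor of modulus $|y_{u_M}(\xi_M)|$.

*The explicit terms.* One of the durations $u_i$ is at least $t/(j+1)$, and the corresponding exponential is $O_t(1)$. Rules (R2) and (R3) therefore give $G_{\mathbf k}=O_t((t\bar\mu_t)^j)$.

For $j\ge2$ and $t>\tau$ we improve this by splitting according to $u=u_{j-1}+u_j$. The region $u\le\tau$ has volume at most $\tau^2t^{j-2}$, so it contributes $O_t(\tau^2t^{j-2}\bar\mu_t^j)$.

In the region $u>\tau$, first integrate over $u_j$ with $u$ fixed. Up to a phase independent of $\xi$, this produces $F_{k_j,u}(\xi_{j-1})$, which is $O_u(\tau\bar\mu_\tau)$ by Lemma 4.4. Treat the remaining $j$ durations as before.

Both regions thus contribute $O_t(\tau\bar\mu_\tau(t\bar\mu_t)^{j-1})$. Consequently $\varepsilon^jG_{\mathbf k}=O_t(\lambda_j)$, where

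$$\lambda_1=\varepsilon(t\wedge\tau)\mu_t,\qquad\lambda_j=\theta_{t\wedge\tau}\theta_t^{j-1}\quad(j\ge2).$$

As a function of $x$, the term $v_j$ has $O(1/h)$ nonzero Fourier coefficients. Each is a sum of $O(h^{1-j})$ terms and is therefore bounded by $Ch\lambda_jp_t(z)$. Parseval's identity gives

$$\int_{-\pi}^\pi\int\frac{|v_j(x,z)|^2}{p_t(z)}\,dz\,dx\le Ch\lambda_j^2.$$

*The remainder.* Each factor $m_{k_i}(\xi_{i-1})$ is bounded by $C\bar\mu_t(1+\ell_t|\xi|)^2$. Apply Lemma 4.3(iii), or the explicit exponential, to the factor with the longest duration. Bound the other time factors by one. This gives $\|R_M(x,\cdot)\|_2^2\le C\theta_t^{2M}/\ell_t$.

Put $D=h^{-(A+1)/\alpha}$. By (4.2), both densities give mass $O(h^A)$ to $\{|z|>D\}$. On $\{|z|\le D\}$ use

$$(\sqrt{\pi_t}-\sqrt{p_t})^2\le(\pi_t-p_t)^2/p_t.$$

There $1/(\ell_tp_t)$ is bounded by a power of $1/h$ that does not depend on $M$. Since $\theta_t\le h^c$, a sufficiently large $M$ makes the contribution of $R_M$ at most $Ch^A$. ∎

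For $\alpha<1$ the quantity $\theta_t$ is unbounded as $t\downarrow0$. The shortest gaps therefore need a separate bound.

**Lemma 4.6.** *Let $\alpha<1$, $t\le h$, $|x|\le\pi$ and $m\ge0$. Then*

$$\int\big(\sqrt{\pi_t(x,z)}-\sqrt{p_t(z)}\big)^2dz\le C_m\min\big\{1,\ \varepsilon^2(1+|x|/h)^{-2m}t^{2-2/\alpha}\big\}+Ct\varepsilon/h.$$

*Proof.* Put $\phi_u=\Phi^{b_1}_u(x)$, $\Theta_u=\int_0^ua_1(\phi_v)\,dv$ and $\tilde p_u=p_{\Theta_u}(\cdot-\phi_u)$. The transform $\tilde y_u$ of $\tilde p_u$ satisfies $\mathcal T\tilde y_u-\partial_u\tilde y_u=\hat r_u$, where

$$r_u=-\big((b_1-b_1(\phi_u))\tilde p_u\big)'+L^*\big((a_1-a_1(\phi_u))\tilde p_u\big).$$

For $\alpha<1$, splitting the jumps at size $h$ gives

$$\|L^*\varphi\|_1\le C\big(h^{-\alpha}\|\varphi\|_1+h^{1-\alpha}\|\varphi'\|_1\big).$$

Together with (4.5) and $|zp_u'(z)|\le Cp_u(z)$, this shows that $\|r_u\|_1\le C\varepsilon/h$.

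Let $Q_t$ be the transition kernel of model 1. The transform of $\tilde p_t+\int_0^tr_uQ_{t-u}\,du$ is a bounded solution of $\partial_ty=\mathcal Ty$ with initial value $e^{\mathrm i\xi x}$. By Lemma 4.3(i), this measure is $Q_t(x,\cdot)$. Its $L^1$ distance from $\tilde p_t$ is therefore at most $Ct\varepsilon/h$, and so is the squared Hellinger distance.

By (4.1), the location and scale scores of $p_1$ are bounded. So the squared Hellinger distance between $\tilde p_t$ and $p_t(\cdot-x-t)$ is at most

$$C\min\big\{1,\ (\phi_t-x-t)^2t^{-2/\alpha}+(\Theta_t/t-1)^2\big\}.$$

Now use (4.5), the bound $|\phi_u-x|\le2h$, and $h^{\alpha-1}\le t^{1-1/\alpha}$. ∎

### 4.4. Proof of Theorem 2.2

Take $h=h_n$ and $\varepsilon=\varepsilon_0h^s$, with $\varepsilon_0$ a small constant. Start both models from the uniform law on $[-\pi,\pi)$. By (4.5) and Lemma 4.3(ii), both belong to $\mathcal C_{\rm per}$ for large $n$. Their drifts at $0$ differ by at least $c\varepsilon$.

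For $0<\varepsilon\le h^s$, direct integration of (1.2) gives

$$J(\varepsilon)\asymp\begin{cases}\varepsilon^2\tau^{3-2/\alpha},&\alpha>2/3,\\ \varepsilon^2\log(eh/\varepsilon^2),&\alpha=2/3,\\ \varepsilon^q,&\alpha<2/3.\end{cases}$$

Hence $nhJ(h^s)\asymp1$, and $J(v\varepsilon)\le Cv^{\alpha/2}J(\varepsilon)$ for $0<v\le1$. Also $\theta_\tau\asymp\varepsilon\tau^{1-1/\alpha}$ and $\tau\theta_\tau^2\le CJ(\varepsilon)$. We claim that

$$\int_0^\infty\mathcal H(t)g(t)\,dt\le ChJ(\varepsilon)+o(1/n).\tag{4.8}$$

Take $A$ in Proposition 4.5 so large that $nh^A\to0$, and also $A>sq$ if $\alpha<1$. The range $t>h^{-1/2}$ contributes $o(1/n)$ by (A.5).

*Long gaps.* Let $\tau\le t\le h^{-1/2}$. Proposition 4.5 applies, because $s\ge2$ and $s>1/\alpha-1$. Its first term in braces integrates to at most $C\tau\theta_\tau^2$, since $2/\alpha>1$.

For the second term, $\theta_t\le Ch(1+t)$ if $\alpha\ge1$, and $\theta_t\le Ch(1+t+1/t)$ if $\alpha<1$. In both cases $\int_\tau^\infty\theta_t^2g(t)\,dt\le C\tau$. So this range contributes at most $ChJ(\varepsilon)+o(1/n)$.

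*Short gaps, $\alpha\ge1$.* The range $t<h^A$ contributes $o(1/n)$. For $h^A\le t\le\tau$, Proposition 4.5 gives $\mathcal H(t)\le Ch\theta_\tau^2+Ch^A$, which suffices.

*Short gaps, $\alpha<1$.* Choose $\gamma$ with $\max(1,sq/2)<\gamma<sq$. For $h^\gamma\le t\le h$ we have

$$\theta_t\le C\varepsilon t^{1-1/\alpha}\le Ch^{s-\gamma/q}.$$

By Proposition 4.5, this range contributes at most $ChJ(\varepsilon)+o(1/n)$. For $t\le h^\gamma$, Lemma 4.6 with $m>2/\alpha$ bounds the contribution by

$$C\int_{-\pi}^\pi J\big(\varepsilon(1+|x|/h)^{-m}\big)\,dx+Ch^{2\gamma+1}\le ChJ(\varepsilon)+Ch^{2\gamma+1}.$$

Since $2\gamma>sq$ and $J(h^s)\ge h^{sq}$, the last term is $o(1/n)$. This proves (4.8).

It follows that

$$\mathcal S: =n\int\mathcal H(t)g(t)\,dt\le C\varepsilon_0^{\alpha/2}+o(1).$$

The likelihood ratio of model 1 to model 0 is $\Lambda=\prod_{i<n}(1+D_i)^2$, where $1+D_i$ is the square root of the ratio of the $i$th transition densities. Under model 0,

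$$E\sum D_i^2=\mathcal S,\qquad E[D_i\mid\text{past}]=-\tfrac12E[D_i^2\mid\text{past}].$$

Therefore $E|\sum D_i|\le\sqrt{\mathcal S}+\mathcal S/2$. Thus $\Lambda\to1$ in probability as $\mathcal S\to0$, uniformly in $n$.

Fix $\varepsilon_0$ so small that $E\min(1,\Lambda)\ge1/2$ for large $n$. The two error probabilities of any test between the models then sum to at least $1/2$. This proves (2.1).

For the dispersion, observe that

$$\frac{a_1(hv)-1}{\varepsilon h^{\alpha-1}}\longrightarrow\int\omega(\xi)c_\xi e^{\mathrm i\xi v}\,d\xi.$$

The limit is nonzero at some $v_0$. Translating model 1 by $hv_0$ leaves $\mathcal H$ unchanged and separates the values of $\sigma(0)$ by at least $c\varepsilon_0h^r$. The same argument applies. ∎

### 4.5. Proof of Theorem 2.3

We first check that $d^*>d$. For $\alpha\ge1$ the difference is $2-\alpha$. For $2/3\le\alpha<1$ the inequality follows from $2\alpha+2/\alpha>3$ and $2s>3$.

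For $\alpha<2/3$ we have $q<2$, so $d<2s+2\alpha+1$. It remains to check that $4s-2/\alpha=4s-2-2/q$ exceeds $sq$. If $q\le1$, it exceeds $2s-2\ge sq$, because $1/q<s$. If $q>1$, it exceeds $4s-4\ge2s>sq$.

Now take $h=n^{-1/d^*}$ and $\varepsilon=\varepsilon_0h^s$. We have $\tau\mu_1\le2h^\alpha$ and $\theta_1\le3\varepsilon/h$. Proposition 4.5 at $t=1$, with $A>d^*$, gives

$$\mathcal H(1)\le C\varepsilon_0^2\big(h^{2s+2\alpha+1}+h^{4s-1}\tau^{2-2/\alpha}\big)+o(1/n)\le\frac{C\varepsilon_0^2+o(1)}n.$$

The testing argument of Section 4.4, with $\mathcal S=n\mathcal H(1)$, completes the proof. ∎
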